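\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\P{{\mathcal P}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sY{{\mathsf Y}}
\def\sZ{{\mathsf Z}}
\def\sH{{\mathsf H}}
\def\mo{{\mu^{\circ}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\title{One-step and two-step minorization in partially observed average-cost mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average-cost mean-field games are often studied under a drift condition and a one-step minorization condition. We ask whether the number of steps matters when each agent sees its own state only through a channel. It does. With compact actions, a bounded continuous cost and a weakly continuous filter kernel, drift and a one-step minorization of any positive mass yield a stationary equilibrium on Polish spaces. With a two-step minorization, a finite game may have no stationary equilibrium, even approximately. Under the one-step assumptions we also realize every equilibrium, from every initial distribution, by approximate Nash equilibria of large finite games in two cases. In the first, the dynamics do not depend on the mean field. In the second, the model is finite, the dependence is weak and smooth, and Kalman rank conditions hold. No stability of the equilibrium is assumed.
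\end{abstract}

\section{Introduction}

This paper concerns discrete-time mean-field games with long-run average cost in which the agents do not know their own states. There are two tasks. One is to find a stationary behavior that is optimal against the state distribution it produces. The other is to reproduce that behavior as an approximate Nash equilibrium of the game with finitely many agents.

Mean-field games originate in \cite{HMC,LL}. Discrete-time average-cost models with observed states are studied in \cite{Bis,Wie,Sal}. Our starting point is Saldi \cite{Sal}, who proves existence on Polish spaces under a drift inequality and the minorization $p(\,\cdot\,|x,a,\mu)\geq\lambda(\,\cdot\,)$. He obtains approximate Nash equilibria when $p$ does not depend on the mean field $\mu$, and suggests the partially observed model as a topic for further work. Dependence on $\mu$ is treated under contraction assumptions in \cite{AKS}, again with observed states. Partially observed games are solved in \cite{SBR} for the discounted cost and in \cite{SBR2} for a risk-sensitive cost. We know of no corresponding theory for the average cost.

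For a Markov chain, minorization in one step and in several steps give the same uniform ergodicity. The one-step form used in \cite{Sal} therefore looks like a convenience, and neither form is inherited by the process of beliefs. We ask whether the two differ once the state is hidden. Under the remaining parts of Assumption~\ref{as1}, one step gives an equilibrium (Theorem~\ref{exist}). Two steps need not give even an approximate one (Theorem~\ref{twostep}).

The passage to finitely many agents meets two obstacles that are absent from \cite{Sal}. First, agents who apply the equilibrium policy to their beliefs can stay synchronized forever (Example~\ref{unison}). We avoid this by letting each agent simulate an exactly stationary copy of itself, which its true belief then approaches exponentially fast. This settles the case in which $p$ does not depend on $\mu$ (Theorem~\ref{nash1}). Second, an arbitrarily weak dependence on $\mu$ can make an equilibrium unstable, because minorization does not erase the memory of the agents (Example~\ref{kuramoto}). For finite, smooth, weakly coupled models that satisfy two rank conditions, we show that the agents can reset the population law faster than exponentially, using private observations only. Occasional resets then realize every equilibrium (Theorem~\ref{nash2}).

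Our single-agent estimates are tools for these results. The related criteria of \cite{MY} for filter stability and of \cite{DKY} for average-cost control require a large overlap between the rows of $p$ unless the channel is very noisy. The Doeblin condition of \cite{CLSZ} is imposed on the beliefs. We therefore prove what we need. Filter stability under a one-sided bound on the kernel goes back to \cite{CL}, and we borrow the use of conditionally independent copies of the hidden chain from \cite{DMR,vH}. Coupling arguments for partially observed control appear in \cite{Bor,CLSZ}, and following a simulated stationary copy is used for fully observed restless bandits in \cite{HXCW}. Our two-step example is built on the mechanism of Kaijser's counterexample \cite{Kai}. The reset is a population version of deadbeat control; see \cite{AM} for time-varying feedback in decentralized linear systems.

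Sections~\ref{mfg} and~\ref{fin} present the infinite and finite games and state the results. Section~\ref{track} develops the simulation argument. Sections~\ref{pf1}--\ref{pf4} contain the proofs of the theorems, and Section~\ref{conc} concludes.

\medskip
\noindent\textbf{Notation.} The set $\P(\mathsf E)$ of probability measures on a Polish space carries the weak topology. We write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$ and denote the Prokhorov metric by $\rho$, so that $\rho(\mu,\mu')\leq\|\mu-\mu'\|$. The largest measure below both $\mu$ and $\mu'$ is $\mu\wedge\mu'$. Densities, conditional laws and maximal couplings are chosen jointly measurable in their parameters.

\section{Mean-field games and mean-field equilibria}\label{mfg}

The model consists of Polish state, action and observation spaces $\sX,\sA,\sY$, a transition kernel $p(\,\cdot\,|x,a,\mu)$, a channel $q(\,\cdot\,|x)$, and a cost $c(x,a,\mu)\geq0$. For a fixed state-measure $\mu\in\P(\sX)$,
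\[
x(t+1)\sim p(\,\cdot\,|x(t),a(t),\mu),\qquad y(t+1)\sim q(\,\cdot\,|x(t+1)).
\]
A \emph{policy} chooses $a(t)$ from the history $h_t=(a(0),y(1),\ldots,a(t-1),y(t))$ and private random variables, which it may remember.

Let $\sZ=\P(\sX)$ be the space of beliefs, and put $zP_{a,\mu}=\int p(\,\cdot\,|x,a,\mu)\,z(dx)$. If the state has law $z$ and action $a$ is taken, the next observation has law $R_\mu(\,\cdot\,|z,a)=zP_{a,\mu}q$. Let $F_\mu(z,a,y)$ be the conditional law of the next state given the observation $y$. The \emph{filter kernel} $\eta(\,\cdot\,|z,a,\mu)$ is the law of $F_\mu(z,a,y)$ when $y\sim R_\mu(\,\cdot\,|z,a)$. The problem of one agent is equivalent to the decision process on $\sZ$ with kernel $\eta$ and cost $\bar c(z,a,\mu)=\int c(x,a,\mu)\,z(dx)$ \cite[Chapter 4]{HL}.

A measure $\nu(dz,da)=\zeta(dz)\pi(da|z)$ in $\P(\sZ\times\sA)$ is called a \emph{regime} for $\mu$ if
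\[
\zeta(\,\cdot\,)=\int\eta(\,\cdot\,|z,a,\mu)\,\nu(dz,da).
\]
Its state law, state-action law and cost are
\[
\bar\nu=\int z\,\zeta(dz),\qquad m_\nu(dx,da)=\int_{\sZ}z(dx)\,\nu(dz,da),\qquad J_\mu(\nu)=\int\bar c(z,a,\mu)\,d\nu.
\]
Suppose that an agent is told $z(0)\sim\zeta$ and that $x(0)\sim z(0)$. Applying $\pi$ to the current belief then costs $J_\mu(\nu)$ at every stage. Let $J^*_\mu(\zeta)$ be the infimum of
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,c(x(t),a(t),\mu)
\]
over all policies of this agent.

\begin{definition}
Let $\nu$ be a regime for $\mu$. The pair $(\nu,\mu)$ is an \emph{$\varepsilon$-mean-field equilibrium} if $\|\bar\nu-\mu\|\leq\varepsilon$ and $J_\mu(\nu)\leq J^*_\mu(\zeta)+\varepsilon$. When $\varepsilon=0$ it is a \emph{mean-field equilibrium}.
\end{definition}

When $y(t)=x(t)$, the beliefs in a regime are Dirac measures. An equilibrium is then one in the sense of \cite{Sal}, with optimality among all history-dependent policies.

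\begin{assumption}\label{as1}
\leavevmode
\begin{itemize}
\item[(a)] $c$ is bounded and continuous.
\item[(b)] $\eta$ is weakly continuous in $(z,a,\mu)$.
\item[(c)] $\sA$ is compact.
\item[(d)] For some $\delta\in(0,1]$, we have $\|p(\,\cdot\,|x,a,\mu)-p(\,\cdot\,|x',a,\mu)\|\leq1-\delta$ for all $x,x',a,\mu$.
\item[(e)] There are $\alpha\in(0,1)$, $b\geq0$ and a continuous $w\geq0$ with compact sublevel sets such that $\int w(x')\,p(dx'|x,a,\mu)\leq\alpha w(x)+b$ for all $x,a,\mu$.
\end{itemize}
\end{assumption}

The minorization $p\geq\lambda$ implies (d) with $\delta=\lambda(\sX)$. Condition (b) holds if $p$ is weakly continuous and $y(t)=x(t)$, so the setting of \cite{Sal} is included. It also holds if $p$ is weakly continuous and $q$ is continuous in total variation \cite{FKZ}, or if $p$ is continuous in total variation and $q$ is arbitrary \cite{KSY}. In applying these two results, regard $(a,\mu)$ as the action. In particular, (b) holds in every finite model with continuous $p$.

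\begin{theorem}\label{exist}
Under Assumption~\ref{as1}, a mean-field equilibrium exists.
\end{theorem}

\begin{theorem}\label{twostep}
There is a game with finite $\sX,\sA,\sY$, with $p$ Lipschitz in $\mu$ and $0\leq c\leq9$, that satisfies Assumption~\ref{as1} except for (d) and has the following properties.
\begin{itemize}
\item[(i)] There is a measure $\lambda$ of mass $1/4$ that minorizes the law of $x(t+2)$ given the past up to time $t$, whatever the state-measures and however the actions are chosen.
\item[(ii)] It has no $\varepsilon$-mean-field equilibrium for any $\varepsilon<1/6$.
\item[(iii)] With the channel replaced by perfect observation, it has a mean-field equilibrium.
\end{itemize}
\end{theorem}

\section{Finite player game}\label{fin}

In the game with $N$ agents, the initial states are independent with an arbitrary common law $\mu_0$. Let $e_t=\frac1N\sum_i\delta_{x_i(t)}$. Given the past, the states $x_i(t+1)$ are drawn independently from $p(\,\cdot\,|x_i(t),a_i(t),e_t)$, and each is observed by its owner through an independent copy of $q$. Each agent uses a policy based on its own history and its own randomization. Agent $i$ pays
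\[
J_i^N=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,c(x_i(t),a_i(t),e_t).
\]
A profile is an \emph{$\varepsilon$-Nash equilibrium} if no agent can lower its cost by more than $\varepsilon$ with another such policy.

The direct analogue of the approximation theorem in \cite{Sal} would have every agent apply the equilibrium kernel $\pi$ to its belief. This fails.

\begin{example}\label{unison}
Let $\sX=\sA=\{0,1\}$ and let $\sY$ be a single point. Put $p(\,\cdot\,|x,a)=z_a:=\frac34\delta_a+\frac14\delta_{1-a}$ and $c=1_{\{a=x\}}+\mu(\{x\})$. Against the uniform $\mu$ it is optimal to alternate the two actions. Hence the uniform law on $\{(z_0,1),(z_1,0)\}$ is an equilibrium regime. If $\mu_0=z_0$, agents who apply its policy to their beliefs alternate in unison, and any two share a state with probability $5/8$. By repeating an action once, an agent lowers this probability permanently to $3/8$. It gains $(N-1)/(4N)$.
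\end{example}

\begin{assumption}\label{as2}
The kernel $p$ does not depend on $\mu$.
\end{assumption}

\begin{theorem}\label{nash1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $(\nu^*,\mu^*)$ be a mean-field equilibrium, and let $\mu_0\in\P(\sX)$. There is a policy $\sigma$, independent of $N$, such that $(\sigma,\ldots,\sigma)$ is an $\varepsilon_N$-Nash equilibrium with $\varepsilon_N\to0$. Under this profile, $J_i^N\to J_{\mu^*}(\nu^*)$ and
\[
\|\operatorname{Law}(x_i(t),a_i(t))-m_{\nu^*}\|\leq C\gamma^{-t},
\]
where $C$ and $\gamma>1$ depend only on $\delta$.
\end{theorem}

Now allow dependence on $\mu$, with
\begin{equation}\label{lip}
\|p(\,\cdot\,|x,a,\mu)-p(\,\cdot\,|x,a,\mu')\|\leq L\|\mu-\mu'\|.
\end{equation}
The \emph{flow} of a policy from $\mu$ is the sequence $\mu_t=\operatorname{Law}(x(t))$ obtained by taking $x(0)\sim\mu$ and using the state-measure $\mu_t$ in the transition at time $t$. With observed states, $p\geq\lambda$ and $L<\lambda(\sX)$, the flow of every stationary policy is a contraction. With hidden states, no positive threshold depending only on $\lambda(\sX)$ ensures stability, as the following discrete version of Kuramoto's model \cite{Kur} shows.

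\begin{example}\label{kuramoto}
Fix $L\in(0,1/2]$. Let $\sA$ be the group generated by $e^{i\vartheta}$, where $2\pi/\vartheta\geq4$ is an even integer. A state is a pair $(\varphi,y)\in\sA\times\{-1,1\}$, and only $y$ is observed. After action $a$, the new $\varphi$ equals $a$ with probability $1/2$ and is otherwise drawn uniformly. Independently, the new $y$ has mean $L\operatorname{Im}(a)\int\operatorname{Re}\varphi\,d\mu$. Then \eqref{lip} holds, and $p$ has a minorizing measure of mass $1/4$.

Let $c$ be the indicator of $a\neq-\varphi e^{i\vartheta y}$. The rule $a(t+1)=-a(t)e^{i\vartheta y(t+1)}$ minimizes every expected stage cost, and with $a(t)$ uniform it gives an equilibrium. Along its flow, $s_t=E\operatorname{Re}a(t)$ satisfies
\[
s_{t+1}=-s_t\cos\vartheta+\tfrac L2\sin\vartheta\;E[(\operatorname{Im}a(t))^2]\,s_{t-1}.
\]
At the equilibrium the expectation equals $1/2$. The linearized recursion has a characteristic root below $-1$ as soon as $\tan(\vartheta/2)<L/4$.
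\end{example}

We therefore avoid any assumption on the stability of the equilibrium. In a finite model, let
\[
\Phi(\mu)=\frac1{|\sA|}\sum_a\mu P_{a,\mu}
\]
be one step of the flow under uniformly random actions. If $L<\delta$, then $\Phi$ is a contraction with modulus $1-\delta+L$. Denote its fixed point by $\mo$, and let $\sH$ be the space of signed measures on $\sX$ with total mass zero.

\begin{assumption}\label{as3}
\leavevmode
\begin{itemize}
\item[(a)] $\sX,\sA,\sY$ are finite, $p$ is continuously differentiable in $\mu$, and \eqref{lip} holds with $L\leq L_0(\delta)$. The constant $L_0(\delta)\in(0,\delta)$ is defined in \eqref{L0}.
\item[(b)] Let $M=D\Phi(\mo):\sH\to\sH$. The vectors $M^k(\mo P_{a,\mo}-\mo)$, for $k\geq0$ and $a\in\sA$, span $\sH$. The only $v\in\sH$ with $(M^kv)q=0$ for all $k\geq0$ is $v=0$.
\end{itemize}
\end{assumption}

Part (b) consists of Kalman's controllability and observability conditions. They involve neither the cost nor the equilibrium.

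If $|\sA|,|\sY|\geq2$, then for Lebesgue-almost every pair $(p_0,q)$ with $p_0$ independent of $\mu$, all kernels sufficiently $C^1$-close to $p_0$ satisfy Assumptions~\ref{as1}(d) and~\ref{as3}. Indeed, almost every $p_0$ is strictly positive, and (b) is an open condition. For $p_0$, condition (b) says that certain rational functions of the entries do not vanish, so one example suffices. Take $\mo$ uniform and $zP_a=\mo+M(z-\mo)+b_a$, with $M$ and $b_a\in\sH$ small and $\sum_ab_a=0$. Let $M$ have distinct real eigenvalues, let some $b_a$ have a nonzero component along every eigenvector, and let $q$ annihilate no eigenvector.

\begin{theorem}\label{nash2}
Let Assumptions~\ref{as1} and~\ref{as3} hold, and let $(\nu^*,\mu^*)$ be any mean-field equilibrium. For each $\varepsilon>0$ there are a policy $\sigma$ and an integer $N(\varepsilon)$ such that, for all $N\geq N(\varepsilon)$ and all $\mu_0$, the profile $(\sigma,\ldots,\sigma)$ is an $\varepsilon$-Nash equilibrium and
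\[
|J_i^N-J_{\mu^*}(\nu^*)|\leq\varepsilon,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}E\|e_t-\mu^*\|\leq\varepsilon.
\]
\end{theorem}

In the proofs of Theorems~\ref{exist}, \ref{nash1} and~\ref{nash2} we scale the cost so that $0\leq c\leq1$.

\section{Tracking a simulated filter}\label{track}

In this section $\mu$ is fixed and omitted, and only Assumption~\ref{as1}(d) is used. Put $\theta=1-\delta^2$.

Given beliefs $z,z'$ and an action $a$, consider the maximal coupling $(y,y')$ of $R(\,\cdot\,|z,a)$ and $R(\,\cdot\,|z',a)$. An agent with true belief $z$ who receives $y$ can privately draw $y'$ from its conditional law given $y$. We say that the agent \emph{converts} $y$ into $y'$.

In a \emph{tracking process}, $a(t)$ has an arbitrary conditional law given the past. Given the past and $a(t)$, the pair $(y(t+1),y'(t+1))$ is the maximal coupling associated with $z(t),z'(t),a(t)$. The beliefs are updated by
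\[
z(t+1)=F(z(t),a(t),y(t+1)),\qquad z'(t+1)=F(z'(t),a(t),y'(t+1)).
\]
Each of the two sequences is thus a controlled chain with kernel $\eta$. When an agent runs this process by converting its observations, $z(t)$ remains the conditional law of its state given everything it knows. Write $d(t)=\|z(t)-z'(t)\|$.

\begin{proposition}\label{coupling}
There are $C\geq1$ and $\gamma>1$, depending only on $\delta$, such that every tracking process satisfies
\[
\sum_{t\geq0}\gamma^tE\,d(t)\leq C\,E\,d(0).
\]
\end{proposition}

We first compare two filters that receive the same observations. Fix $z,z'$ and kernels for $a(t)$ given $h_t$. Let $B$ be a fair bit, and let $x(0)\sim z$ if $B=1$ and $x(0)\sim z'$ if $B=0$. Denote the resulting law and expectation by $\mathbb P$ and $\mathbb E$. Put $\ell_t=\mathbb P(B=1|h_t)$. Under $\mathbb P$, the symbols $z(t)$ and $z'(t)$ denote the filters computed from $h_t$ with priors $z$ and $z'$.

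\begin{lemma}\label{forget}
For every $n\geq0$, we have $\mathbb E[2\ell_n(1-\ell_n)d(n)]\leq\theta^n\|z-z'\|$.
\end{lemma}

\begin{proof}
Let $\mathcal H=\sigma(h_n)$. A tilde denotes a conditionally independent copy of all variables given $\mathcal H$. Fix $t<n$ and let $\mathcal G=\sigma(h_t,a(t))$. Let $I$ be a $\{0,1\}$-valued function of $(x(t),h_t)$, and put $g=\mathbb E[I|x(t+1),\mathcal H]$. We claim that
\begin{equation}\label{binary}
\mathbb E|g-\tilde g|\leq\theta\,\mathbb E|I-\tilde I|.
\end{equation}

Let $u=\mathbb E[I|\mathcal G]$, and let $m_i$ be the law of $x(t+1)$ given $\mathcal G$ and $I=i$. If $u\in\{0,1\}$, take $m_0=m_1$. Both measures are mixtures of the rows $p(\,\cdot\,|x,a(t))$. By (d), they have a common $\mathcal G$-measurable minorant $m$ of mass $\delta$. Adjoin a bit $S$ that equals one with conditional probability $(dm/dm_I)(x(t+1))$. Then
\[
\mathbb P(S=1,\ I=i,\ x(t+1)\in\cdot\;|\,\mathcal G)=\mathbb P(I=i|\mathcal G)\,m(\,\cdot\,).
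\]
In particular, $\mathbb P(S=1|\mathcal G)=\delta$. Given $\mathcal G$ and $x(t+1)$, the rest of the history is independent of $(I,S)$. Therefore $\mathbb E[I|S,x(t+1),\mathcal H]=u$ on $\{S=1\}$.

Condition on $\mathcal H$, $x(t+1)$, $\tilde x(t+1)$ and $S=\tilde S=1$. Then $I$ and $\tilde I$ are independent bits with the same mean $u$. It follows that
\[
g-\tilde g=\mathbb E\bigl[(I-\tilde I)(1-S\tilde S)\,\big|\,x(t+1),\tilde x(t+1),\mathcal H\bigr].
\]
By Jensen's inequality,
\begin{align*}
\mathbb E|g-\tilde g|&\leq\mathbb E|I-\tilde I|-\mathbb E\bigl[2u(1-u)\,\mathbb P(S=1|\mathcal H)^2\bigr]\\
&\leq\mathbb E|I-\tilde I|-\delta^2\,\mathbb E[2u(1-u)].
\end{align*}
With $v=\mathbb E[I|\mathcal H]$, concavity gives $\mathbb E|I-\tilde I|=\mathbb E[2v(1-v)]\leq\mathbb E[2u(1-u)]$. This proves \eqref{binary}.

Now let $f_t=\mathbb P(B=1|x(t),h_t)$. Given $(x(t),h_t)$, the future is independent of $B$, so $f_{t+1}=\mathbb E[f_t|x(t+1),\mathcal H]$. Apply \eqref{binary} to $I=1_{\{f_t>s\}}$ and integrate over $s\in[0,1]$. This gives $\mathbb E|f_{t+1}-\tilde f_{t+1}|\leq\theta\,\mathbb E|f_t-\tilde f_t|$. At the two ends of the time interval, Bayes' formula gives
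\[
\mathbb E|f_0-\tilde f_0|\leq2\,\mathbb E|f_0-\tfrac12|=\|z-z'\|,\qquad
\mathbb E|f_n-\tilde f_n|\geq\mathbb E|f_n-\ell_n|=\mathbb E[2\ell_n(1-\ell_n)d(n)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{coupling}]
By conditioning, assume that $z(0)=z$ and $z'(0)=z'$ are deterministic. Let $\tau$ be the first time at which $y(t)\neq y'(t)$. Evaluating the action rule on histories with $y=y'$ defines kernels for $a(t)$ given $h_t$, and we use these in Lemma~\ref{forget}. Write $R_t=R(\,\cdot\,|z(t),a(t))$ and $R'_t=R(\,\cdot\,|z'(t),a(t))$.

\emph{Step 1: before the first disagreement.} Let $Q_t,Q_t'$ be the laws of $h_t$ under the two priors. On $\{\tau>t\}$, the common history is generated by the subprobability kernels $R_s\wedge R'_s$, $s<t$. Its law is therefore at most $Q_t\wedge Q'_t$. The density of this measure with respect to $(Q_t+Q'_t)/2$ is $2\min(\ell_t,1-\ell_t)\leq4\ell_t(1-\ell_t)$. Since $\|R_t-R_t'\|\leq d(t)$, the lemma yields
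\begin{equation}\label{tail}
P(\tau=t+1)\leq E[d(t);\tau>t]\leq2\theta^td(0).
\end{equation}

\emph{Step 2: the probability of permanent agreement.} By Bayes' formula,
\begin{equation}\label{product}
P(\tau>n)=\mathbb E\prod_{t<n}\min\Bigl(\frac{\ell_{t+1}}{\ell_t},\frac{1-\ell_{t+1}}{1-\ell_t}\Bigr),
\end{equation}
where the product is zero once $\ell_t$ reaches $0$ or $1$. The action $a(0)$ has the same law under both priors, so (d) gives $\|Q_n-Q_n'\|\leq1-\delta$. Equivalently, $\mathbb E\min(\ell_n,1-\ell_n)\geq\delta/2$.

Let $G$ be the event that the supermartingale $\min(\ell_t,1-\ell_t)$ stays at least $\delta/4$ up to time $n$. Optional stopping gives $\delta/2\leq\delta/4+\mathbb P(G)/2$, so $\mathbb P(G)\geq\delta/2$. Also, by the lemma,
\[
\mathbb E\sum_{t<n}|\ell_{t+1}-\ell_t|=\sum_{t<n}\mathbb E\bigl[2\ell_t(1-\ell_t)\|R_t-R'_t\|\bigr]\leq\delta^{-2}.
\]
With probability at least $\delta/4$, therefore, $G$ occurs and $\sum_{t<n}|\ell_{t+1}-\ell_t|\leq4\delta^{-3}$. On $G$, each factor in \eqref{product} is at least $\exp(-4|\ell_{t+1}-\ell_t|/\delta)$. Letting $n\to\infty$, we obtain
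\[
P(\tau=\infty)\geq s_0:=\tfrac\delta4\exp(-16\delta^{-4}).
\]

\emph{Step 3: renewal.} Choose $\gamma>1$ so close to one that $\gamma\theta<1$ and $\sum_t2\theta^t(\gamma^{t+1}-1)\leq s_0/2$. Put $C_1=2/(1-\gamma\theta)$. Steps 1 and 2 give
\begin{equation}\label{mgf}
E[\gamma^\tau;\tau<\infty]\leq\min\{1-s_0/2,\ \gamma C_1d(0)\}.
\end{equation}
Let $U_n<\infty$ be the supremum of $\sum_{t\leq n}\gamma^tE\,d(t)$ over all tracking processes. Conditionally on the past at time $\tau$, the continuation is again a tracking process. Hence
\[
\sum_{t\leq n}\gamma^tE\,d(t)\leq C_1d(0)+U_n\,E[\gamma^\tau;\tau<\infty].
\]
The first bound in \eqref{mgf} gives $U_n\leq2C_1/s_0$. The second then proves the proposition with $C=C_1+2\gamma C_1^2/s_0$.
\end{proof}

Let $\nu=\zeta\pi$ be a regime, and consider an agent with any initial belief $z(0)$. The \emph{joining policy} for $\nu$ privately draws $z'(0)\sim\zeta$ and runs the tracking process with $a(t)\sim\pi(\,\cdot\,|z'(t))$. Then $(z'(t),a(t))$ has law $\nu$ for every $t$, while $x(t)$ has conditional law $z(t)$. Consequently,
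\begin{equation}\label{join}
\|\operatorname{Law}(x(t),a(t))-m_\nu\|\leq E\,d(t)\leq C\gamma^{-t}.
\end{equation}

\section{Proof of Theorem~\ref{exist}}\label{pf1}

The optimal $n$-stage costs are given by $V_0=0$ and
\[
V_{n+1}(z,\mu)=\min_a\Bigl[\bar c(z,a,\mu)+\int V_n(z_1,\mu)\,\eta(dz_1|z,a,\mu)\Bigr].
\]
By Assumption~\ref{as1}(a)--(c), they are jointly continuous and measurable minimizers exist.

An agent with belief $z$ can run a tracking process from $(z,z')$ and apply to $z'(t)$ the optimal policy for $z'$. By Proposition~\ref{coupling}, $V_n(z,\mu)\leq V_n(z',\mu)+C$. The sequence $\sup_zV_n$ is subadditive and $\inf_zV_n$ is superadditive. Fekete's lemma therefore gives a number $j(\mu)$ with $\inf_zV_n\leq nj(\mu)\leq\sup_zV_n$. Thus
\begin{equation}\label{value}
|V_n(z,\mu)-nj(\mu)|\leq C\qquad\text{for all }n,z,\mu.
\end{equation}
As a uniform limit of continuous functions, $j$ is continuous. Moreover, every policy has average cost at least $j(\mu)$ from every initial condition.

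Define
\[
\P_c=\Bigl\{\mu\in\P(\sX):\int w\,d\mu\leq\frac b{1-\alpha}\Bigr\},\qquad\Xi=\{\nu\in\P(\sZ\times\sA):\bar\nu\in\P_c\}.
\]
The set $\P_c$ is convex and compact. By (e), it contains the Dirac measure at a minimizer of $w$. The function $z\mapsto\int w\,dz$ has compact sublevel sets, and its integral is bounded on $\Xi$, so $\Xi$ is tight. It is closed because $\nu\mapsto\bar\nu$ is continuous. Hence $\Xi$ is compact.

For $\mu\in\P_c$, let
\[
\Gamma(\mu)=\{\bar\nu:\ \nu\in\Xi\text{ is a regime for }\mu\text{ and }J_\mu(\nu)=j(\mu)\}.
\]
This is a convex subset of $\P_c$. To see that it is nonempty, start an optimal $n$-stage policy at a belief in $\P_c$, and put $\nu_n=\frac1n\sum_{t<n}\operatorname{Law}(z(t),a(t))$. The drift inequality keeps the law of $x(t)$ in $\P_c$, so $\nu_n\in\Xi$. The regime equation holds for $\nu_n$ up to an error of $1/n$ in total variation. By (b), every limit point is a regime, and by \eqref{value} its cost is $j(\mu)$.

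The regime equation and the equation $J_\mu(\nu)=j(\mu)$ are closed conditions on $(\nu,\mu)$. Since $\Xi$ is compact, $\Gamma$ has closed graph. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} gives $\mu^*\in\Gamma(\mu^*)$. The associated regime $\nu^*$ has state law $\mu^*$ and attains the lower bound $j(\mu^*)$. It is therefore an equilibrium. \qed

\medskip
The construction of a regime with cost $j(\mu)$ works for every $\mu\in\P(\sX)$, and by \eqref{join} that regime can be joined from any belief. Thus $J^*_\mu(\zeta)=j(\mu)$ for all $\zeta$. In particular, \emph{every} equilibrium satisfies
\begin{equation}\label{eqcost}
J_{\mu^*}(\nu^*)=j(\mu^*).
\end{equation}

\section{Proof of Theorem~\ref{twostep}}\label{pf2}

In the example, an agent must guess a hidden bit that is redrawn at every step. Normally it receives the new bit encrypted by the old one. Its knowledge can thus persist although the state itself has no long memory.

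Let $\sY=\{0,1,\hat0,\hat1,*\}$. A state is a triple $(k,y,m)\in\{0,1\}\times\sY\times\{0,1\}$, and the channel displays $y$. An action is a pair $(g,u)\in\{0,1\}^2$. Put
\[
c=8\cdot1_{\{g\neq k\}}+1-u,\qquad r=r(\mu)=\tfrac13\bigl(\mu(m=1)-\tfrac14\bigr)^+\in[0,\tfrac14].
\]
The next state $(k',y',m')$ is generated with independent random choices. The bit $k'$ is fair, $m'$ is $u$ times a fair bit, and
\[
y'=\begin{cases}\widehat{k'}&\text{with probability }r,\\ *&\text{with probability }ru,\\ k+k'\bmod2&\text{with probability }1-r-ru.\end{cases}
\]
The model is finite and $p$ is Lipschitz, so parts (a), (b), (c) and (e) of Assumption~\ref{as1} hold.

For (i), fix $k,y\in\{0,1\}$. We have $x(t+2)=(k,y,0)$ if $k(t+1)=k+y\bmod2$, $k(t+2)=k$, the third alternative occurs in the second step, and $m(t+2)=0$. Each of these events has conditional probability at least $1/2$. We may thus give each of the four states mass $1/16$ under $\lambda$.

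For (iii), the policy $g=k$, $u=1$ has cost zero. Its stationary law for $r=1/12$ has $\mu(m=1)=1/2$, which reproduces $r=1/12$.

For (ii), let $(\nu,\mu)$ be an $\varepsilon$-mean-field equilibrium, and put $\beta=\nu(u=1)$. Stationarity gives $\bar\nu(m=1)=\beta/2$.

Suppose that $r(\mu)=0$. Then $\mu(m=1)\leq1/4$, so $\beta\leq\frac12+2\varepsilon$. The process $(k(t),y(t))$ does not depend on the actions. An agent can simulate the policy of $\nu$ and use its guesses while always playing $u=1$. This saves $1-\beta$ per stage. Hence $\varepsilon\geq1-\beta\geq\frac12-2\varepsilon$.

Suppose that $r(\mu)>0$. Then $\beta\geq\frac12-2\varepsilon$. An agent who always plays $u=0$ eventually sees a symbol $\hat k$ and knows the bit from then on. Thus $J^*_\mu(\zeta)\leq1$. In the regime $\nu$, consider $s=|z(k=1)-z(k=0)|$. In the three alternatives above, Bayes' formula updates $s$ to $1$, $0$ and $s$, respectively. Stationarity gives
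\[
Es=r+E[(1-r-ru)s].
\]
Dividing by $r$, we find $E[1-s]=E[us]\geq\beta-E[1-s]$. Therefore $E[1-s]\geq\beta/2$. Any guess is wrong with conditional probability at least $(1-s)/2$, so
\[
J_\mu(\nu)\geq2\beta+1-\beta=1+\beta.
\]
Hence $\varepsilon\geq\beta\geq\frac12-2\varepsilon$.

In both cases $\varepsilon\geq1/6$. \qed

\section{Proof of Theorem~\ref{nash1}}\label{pf3}

Let $\sigma$ be the joining policy for $\nu^*$ with $z(0)=\mu_0$. Under Assumption~\ref{as2} the agents evolve independently, and \eqref{join} is the asserted exponential bound.

Let Agent 1 use any policy while the others use $\sigma$. For $K>0$, put
\[
\omega_K(r)=\sup\{|c(x,a,\mu)-c(x,a,\mu^*)|:\ w(x)\leq K,\ a\in\sA,\ \rho(\mu,\mu^*)\leq r\}.
\]
Continuity and compactness give $\omega_K(r)\to0$ as $r\to0$. The drift inequality gives
\[
E[w(x_1(t))|x_1(0)]\leq\alpha^tw(x_1(0))+\frac b{1-\alpha}.
\]
By Markov's inequality and bounded convergence, $\limsup_tP(w(x_1(t))>K)\leq b/((1-\alpha)K)$.

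For fixed $N$, the law of $(x_2(t),\ldots,x_N(t))$ converges in total variation to $(\mu^*)^{\otimes(N-1)}$. Changing the state of Agent 1 moves $e_t$ by at most $1/N$. Let $\mu^*_N$ be the empirical measure of $N$ independent samples from $\mu^*$. Then
\[
\limsup_{t\to\infty}E\bigl|c(x_1(t),a_1(t),e_t)-c(x_1(t),a_1(t),\mu^*)\bigr|\leq\kappa_N,
\]
where
\[
\kappa_N=\inf_{K>\min w}\Bigl\{\frac b{(1-\alpha)K}+E\,\omega_K\bigl(\rho(\mu^*_N,\mu^*)+1/N\bigr)\Bigr\}.
\]
This bound does not depend on the policy of Agent 1, and $\kappa_N\to0$ by the law of large numbers.

By \eqref{value}, every policy of Agent 1 costs at least $j(\mu^*)-\kappa_N$. By \eqref{join} and \eqref{eqcost}, the cost of $\sigma$ is within $\kappa_N$ of $j(\mu^*)$. The theorem follows with $\varepsilon_N=2\kappa_N$. \qed

\section{Proof of Theorem~\ref{nash2}}\label{pf4}

We first construct a policy whose flow leads from $\mo$ to the equilibrium. Errors may grow exponentially along this flow. We then construct a reset that removes errors faster than exponentially, so that it takes a negligible fraction of the time.

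Let $C,\gamma$ be as in Proposition~\ref{coupling}. Let $n_0\geq1$ be the least integer with $C\gamma^{-n_0}\leq1/2$, and define
\begin{equation}\label{L0}
L_0(\delta)=\min\Bigl\{\frac\delta2,\ \frac1{8Cn_03^{n_0}}\Bigr\}.
\end{equation}

\begin{proposition}\label{approach}
There is a policy along whose flow from $\mo$ we have $\|\operatorname{Law}(x(t),a(t))-m_{\nu^*}\|\to0$.
\end{proposition}

\begin{proof}
Write $\nu^*=\zeta\pi$. We define the policy and its flow $(\mu_t)$ together, by induction on $t$. The agent keeps three beliefs. The first, $\hat z(t)$, is its true filter under the kernels $p(\,\cdot\,|x,a,\mu_t)$, with $\hat z(0)=\mo$. The other two, $z(t)$ and $z'(t)$, are updated with $F_{\mu^*}$, starting from $z(0)=\mo$ and $z'(0)\sim\zeta$.

The agent plays $a(t)\sim\pi(\,\cdot\,|z'(t))$. By maximal coupling, it converts its real observation, which has law $R_{\mu_t}(\,\cdot\,|\hat z(t),a(t))$, into $y(t+1)\sim R_{\mu^*}(\,\cdot\,|z(t),a(t))$. It then converts $y(t+1)$ into $y'(t+1)$ as in Section~\ref{track}. At each multiple of $n_0$, it overwrites $z(t)$ by $\hat z(t)$. Between these times, $(z,z')$ is a tracking process for $\mu^*$. At all times $(z'(t),a(t))\sim\nu^*$, so
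\[
\|\mu_t-\mu^*\|\leq\|\operatorname{Law}(x(t),a(t))-m_{\nu^*}\|\leq\Delta_t:=E\|\hat z(t)-z'(t)\|.
\]

We need a one-step estimate. Suppose that two joint laws $R(dy)F(dx|y)$ and $R'(dy)F'(dx|y)$ are at distance at most $s$. Then $\|R-R'\|\leq s$, and the triangle inequality gives $\int\|F-F'\|\,d(R\wedge R')\leq2s$. Under the maximal coupling of $R$ and $R'$, the posteriors are therefore at expected distance at most $3s$. Thus, before any overwriting,
\[
E\|\hat z(t+1)-z(t+1)\|\leq3\bigl(E\|\hat z(t)-z(t)\|+L\Delta_t\bigr).
\]

Let $t_0$ be a multiple of $n_0$, and put $\Sigma=\sum_{t_0\leq t<t_0+n_0}\Delta_t$. The last inequality bounds $E\|\hat z(t)-z(t)\|$ by $3^{n_0}L\Sigma$ throughout the block, including at its endpoint. Together with Proposition~\ref{coupling}, this gives
\[
\Sigma\leq C\Delta_{t_0}+n_03^{n_0}L\Sigma,\qquad\Delta_{t_0+n_0}\leq\tfrac12\Delta_{t_0}+3^{n_0}L\Sigma.
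\]
By \eqref{L0}, $\Sigma\leq2C\Delta_{t_0}$ and $\Delta_{t_0+n_0}\leq\frac34\Delta_{t_0}$. Hence $\Delta_t\to0$.
\end{proof}

Once the deterministic sequence $(\mu_t)$ has been computed, this is a fixed policy. We define it arbitrarily on histories of probability zero, so that it can be used in any environment.

For the reset, each agent forms a very noisy estimate of the population error $\mu-\mo$, unbiased to first order. It waits until the error has shrunk enough to be cancelled by a small bias in its actions. It then applies a bias proportional to its estimate, and the noise averages out over the population. The following policy is used only at times when an observation of the current state is available. We call that observation $y(0)$.

\begin{proposition}\label{reset}
There is a policy of finite duration whose flow map $\Psi$, from initial to final state law, is continuously differentiable and satisfies $\Psi(\mo)=\mo$ and $D\Psi(\mo)=0$.
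\end{proposition}

\begin{proof}
Let $d=|\sX|$. All flow maps below are finite compositions of $C^1$ maps.

\emph{Step 1: measuring.} For the first $n\geq d$ steps, the agent plays independent uniform actions and records $\xi=(y(0),\ldots,y(d-1))$. Let $r(\mu)$ be the law of $\xi$ along the flow from $\mu$. Its marginals are $\Phi^k(\mu)q$ for $0\leq k<d$. By Assumption~\ref{as3}(b) and the Cayley--Hamilton theorem, $Dr(\mo)$ is injective. Its range consists of vectors of mass zero, whereas $r(\mo)$ has mass one. Hence there is a linear map $G:\mathbb R^{\sY^d}\to\sH$ with
\[
G\,r(\mo)=0,\qquad G\,Dr(\mo)=\mathrm{Id}.
\]
The estimate of the agent is $G\delta_\xi$.

\emph{Step 2: waiting.} Let $W_n(\mu)$ be the joint law of $(x(n),\xi)$. We claim that
\begin{equation}\label{wait}
W_n(\mo)\to\mo\otimes r(\mo),\qquad DW_n(\mo)\to\mo\otimes Dr(\mo).
\end{equation}
Put $Z_n(\mu)=W_n(\mu)-\Phi^n(\mu)\otimes r(\mu)$ and $\bar P_\mu=|\sA|^{-1}\sum_aP_{a,\mu}$. For each $\xi$, the vector $Z_n(\mu)(\,\cdot\,,\xi)$ lies in $\sH$, and
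\[
Z_{n+1}(\mu)(\,\cdot\,,\xi)=Z_n(\mu)(\,\cdot\,,\xi)\,\bar P_{\Phi^n(\mu)}.
\]
The matrices $\bar P_\mu$ contract $\sH$ by the factor $1-\delta$, so $Z_n(\mo)\to0$. Also $M^n\to0$, since $\|M\|\leq1-\delta+L<1$. Differentiating the recursion at $\mo$ gives the same contracting recursion for $DZ_n(\mo)$, with a forcing term of size $O(\|Z_n(\mo)\|\,\|M^n\|)$. Thus $DZ_n(\mo)\to0$, and \eqref{wait} follows.

\emph{Step 3: acting.} At time $n$, the agent draws a word in $\sA^d$ and plays it during the next $d$ steps. If the state and the word have joint law $Q$, let $\Theta(Q)$ be the final state law along the flow. Let $\mathsf u$ be uniform on $\sA^d$, so that $\Theta(\mo\otimes\mathsf u)=\mo$.

Keep the letters independent and move the law of letter $d-k$ toward $\delta_a$. The resulting derivative of $\Theta$ is $M^k(\mo P_{a,\mo}-\mo)$. For $0\leq k<d$ and $a\in\sA$, these vectors span $\sH$. Hence there is a linear map $S$ from $\sH$ to the vectors of mass zero on $\sA^d$ such that
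\[
\psi(v):=\Theta\bigl(\mo\otimes(\mathsf u+Sv)\bigr)\quad\text{satisfies}\quad\psi(0)=\mo,\quad D\psi(0)=\mathrm{Id}.
\]
For a small vector $v\in\sH$ and a small linear map $K:\sH\to\sH$, let an agent with record $\xi$ draw its word from the probability vector
\[
\mathsf u+S(v+KG\delta_\xi).
\]

\emph{Step 4: exact cancellation.} Let $\Psi_{n,v,K}$ be the flow map of this policy, and define the continuous function
\[
\Lambda_n(v,K)=\bigl(\Psi_{n,v,K}(\mo)-\mo,\ D\Psi_{n,v,K}(\mo)\bigr).
\]
Replacing $W_n(\mu)$ by $\mo\otimes r(\mu)$ replaces $\Psi_{n,v,K}(\mu)$ by $\psi(v+KGr(\mu))$. By \eqref{wait} and the chain rule, $\Lambda_n$ converges uniformly near the origin to
\[
\Lambda(v,K)=\bigl(\psi(v)-\mo,\ D\psi(v)K\bigr)=(v,K)+o(|(v,K)|).
\]
Choose a small closed ball about the origin on which $|\Lambda-\mathrm{Id}|$ is at most half the radius. For large $n$, the map $\mathrm{Id}-\Lambda_n$ sends this ball into itself. By Brouwer's theorem it has a fixed point, which is a zero of $\Lambda_n$.
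\end{proof}

For any $A>0$, the map $\Psi$ multiplies the distance to $\mo$ by at most $4^{-A}$ on some ball about $\mo$. A fixed positive number of uniform steps brings every initial law into that ball. After this, $\lceil T/A\rceil$ repetitions of the policy in Proposition~\ref{reset} reduce the distance to at most $4^{-T}$. Since $A$ is arbitrary, there are \emph{reset policies} of duration $T_0(T)=o(T)$ whose flow takes every initial law to within $4^{-T}$ of $\mo$.

Let $\sigma_T$ work in cycles of length $T_0+T$, forgetting the past at the start of each cycle. It runs the reset policy, and then runs the policy of Proposition~\ref{approach} for $T$ steps with fresh memory. Let $\hat e_t$ be the empirical law of the pairs $(x_i(t),a_i(t))$.

\begin{proposition}\label{lln}
For every $\beta>0$ there are $T$ and $N_0$ with the following property. If $N\geq N_0$ and Agents $2,\ldots,N$ use $\sigma_T$, then for every $\mu_0$ and every policy of Agent 1,
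\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}E\|\hat e_t-m_{\nu^*}\|\leq\beta.
\]
\end{proposition}

\begin{proof}
By Kuhn's theorem, we may represent the policy within a cycle by kernels from the agent's own history in that cycle to its action. The pair consisting of the state and this history takes finitely many values. By \eqref{lip}, one step of the flow acts on the law of this pair as a map with Lipschitz constant at most $1+L\leq2$.

From any initial law, the reset ends within $4^{-T}$ of $\mo$. During the next $T$ steps, the state-action law therefore stays within $2^{-T}$ of that in Proposition~\ref{approach}.

Now condition on everything up to the start of a cycle in the finite game. At each step, Agents $2,\ldots,N$ move conditionally independently. Their empirical law of states and histories follows the same Lipschitz map, with a bias $O(1/N)$ due to Agent 1 and a centered error of expected size $O_T(N^{-1/2})$. By induction over the cycle, $\hat e_t$ is within $O_T(N^{-1/2})$ in expectation of the state-action law along the flow from the initial empirical law. The constant depends neither on the past nor on Agent 1.

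The average of $E\|\hat e_t-m_{\nu^*}\|$ over each cycle is thus at most
\[
\frac{T_0}T+\frac1T\sum_{t<T}\Delta_t+2^{-T}+O_T(N^{-1/2}).
\]
Choose $T$ large, and then $N_0$.
\end{proof}

We now prove Theorem~\ref{nash2}. Take $\sigma=\sigma_T$ and $N\geq N_0$ from Proposition~\ref{lln}. Below, $o_\beta(1)$ denotes a quantity that depends only on $c$ and $\beta$ and tends to zero with $\beta$.

If all agents use $\sigma$, symmetry gives $E\,c(x_1(t),a_1(t),e_t)=E\int c(x,a,e_t)\,\hat e_t(dx,da)$. The integral is a uniformly continuous function of $\hat e_t$. By \eqref{eqcost},
\begin{equation}\label{upper}
|J_1^N-j(\mu^*)|\leq o_\beta(1).
\end{equation}

Suppose that Agent 1 deviates, and divide time into blocks of a fixed length $n$. At the start of each block, create a copy of Agent 1 with the same state, memory and policy, but with transitions $p(\,\cdot\,|x,a,\mu^*)$. By \eqref{value}, the expected cost of the copy over the block, evaluated at $\mu^*$, is at least $nj(\mu^*)-C$. Couple the two agents maximally for as long as they agree. They separate within the block with probability at most $L\sum_tE\|e_t-\mu^*\|$, where the sum is over the block. Averaging over blocks and using Proposition~\ref{lln}, we see that the deviation costs at least
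\begin{equation}\label{lower}
j(\mu^*)-C/n-nL\beta-o_\beta(1).
\end{equation}
Given $\varepsilon$, choose $n$ large and then $\beta\leq\varepsilon$ small. Inequalities \eqref{upper} and \eqref{lower}, with Proposition~\ref{lln}, give all three assertions. \qed

\section{Conclusion}\label{conc}

With hidden states, one-step minorization is a substantive hypothesis. Together with the other parts of Assumption~\ref{as1} it gives a stationary equilibrium, whereas its two-step version does not give even an approximate one. Every equilibrium can be realized approximately by large finite populations when the dynamics are uncoupled. The same holds in finite models with weak smooth coupling under the rank conditions of Assumption~\ref{as3}.

The threshold $L_0(\delta)$ that our proof gives is very small, and we have not tried to optimize it. We do not know whether Theorem~\ref{nash2} holds without the rank conditions, for kernels that are only Lipschitz, or on infinite state spaces.

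\end{document}
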